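\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\wtO}{\widetilde O}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Optimal Policy Optimization for Linear MDPs:\\
$\wtO(H^2\sqrt{dK})$ Regret for Every Number of Episodes}
\author{Claude}
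\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic Markov Decision Processes with horizon $H$, $A$ actions, and unknown transitions that are linear in $d$ features. We give a polynomial-time policy optimization algorithm whose regret over $K$ episodes is $\wtO(H^2\sqrt{dK\log A})$ with high probability. The bound holds for every $K$ and has no additive term. It holds against an adaptive adversary, for arbitrary bounded losses under full feedback and for linear losses under bandit feedback. It improves the main theorem of Sherman, Cohen, Koren and Mansour by a factor $(dH)^{3/2}$, and also improves the subsequent bounds for adversarial losses under both kinds of feedback. Up to logarithms, it is optimal in $d$ and $K$ and within $\sqrt H$ of the lower bound.
\end{abstract}

\section{Introduction}

Policy Optimization (PO) methods run an online learner at each state and feed it estimates of the action-value function. This makes them well suited to losses that change over time. For linear MDPs \cite{jin}, Sherman, Cohen, Koren and Mansour \cite{sherman} proved the first $\sqrt K$ guarantee for such a method. For $K$ above a polynomial threshold, their regret is
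\[
O\Big(d^2H^{7/2}\sqrt{K\log A}\,\log^4\tfrac{dHK}{\delta}\Big).
\]
This holds for oblivious linear losses with full feedback, and for stochastic linear losses with bandit feedback. Cassel and Rosenberg \cite{cassel} lowered the powers of $d$ and $H$. Three recent papers \cite{liu26,kulkarni,levy} obtained $\sqrt K$ regret efficiently for adversarial losses with bandit feedback. All of these bounds grow at least as $d^{3/2}$, whereas the lower bound for few actions grows as $\sqrt d$ (Table~\ref{tab}).

This paper closes the gap in $d$ for every $K$, and brings the horizon dependence down to $H^2$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Reference & Losses & Feedback & Regret divided by $\sqrt K$\\
\midrule
Sherman et al.\ \cite{sherman} & linear & full & $d^2H^{7/2}$\\
Cassel and Rosenberg \cite{cassel} & linear & full & $d^{3/2}H^2+d^{1/2}H^{5/2}$\\
Liu et al.\ \cite{liu26} & linear & aggregate bandit & $d^5H^{9/2}$\\
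Kulkarni et al.\ \cite{kulkarni} & linear & bandit & $d^3H^4$\\
Levy et al.\ \cite{levy} & linear & bandit & $d^{3/2}H^{11/4}+d^{7/4}H^{9/4}$\\
\midrule
Theorem~\ref{thm:main} & arbitrary & full & $d^{1/2}H^2$\\
Theorem~\ref{thm:main} & linear & bandit & $d^{1/2}H^2$\\
\midrule
Lower bound \cite{domingues} & fixed & either & $d^{1/2}H^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Efficient algorithms for adversarial losses and unknown linear transitions. Logarithmic factors, including $\log A$, are omitted.}
\label{tab}
\end{table}

\subsection{Summary of contributions}

Our main result is that Algorithm~\ref{alg} has regret $O(H^2\sqrt{dK\log A}\,\log^4\frac{dHK}{\delta})$ for all values of the parameters. The adversary may be adaptive, and either of the following suffices:
\begin{itemize}
\item The losses are \emph{arbitrary} bounded functions, revealed after each episode.
\item The losses are linear, and the agent sees only noisy values along its own trajectory. Stochastic losses are a special case.
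\end{itemize}
For linear losses, $\log A$ can be replaced by $\wtO(d)$, which gives $\wtO(dH^2\sqrt K)$ for any finite action set.

Tabular MDPs with $S$ states are linear with $d=SA$. The $\Omega(\sqrt{H^3SAK})$ lower bound of \cite{domingues} therefore gives $\Omega(\sqrt{dH^3K})$ with two actions. With exponentially many actions the lower bound is $\Omega(d\sqrt{H^3K})$ \cite{zhou}. In both regimes we match the dependence on $d$ and $K$. A factor $\sqrt H$ remains, and we do not close it.

\subsection{Overview of techniques}

The analyses of \cite{sherman,cassel} evaluate the current policy on past data, and pay for uniform convergence over a class of value functions. We start instead from an idea of Kulkarni et al.\ \cite{kulkarni}. If the policy moves slowly, rejection sampling turns \emph{later} episodes into fresh samples of an earlier policy, and the resulting estimates can be treated as delayed feedback. From Levy et al.\ \cite{levy} we take dyadic blocks adapted to each part of the state space, and a discount proportional to the block length.

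Scale the losses by $1/H$, and suppose the trajectory law is stable over $W$ episodes. If a pair $(s,a)$ needs $D$ episodes to be estimated, its noise and delay cost about $\kappa=\min\{1,D/W\}$ per episode. We aim for
\begin{equation}\label{eq:aim}
\frac{\Reg}{H}\approx\frac{H\log A}{\eta}+KH\,\E[\kappa],
\qquad \E[\kappa]\approx\frac dW,\qquad \eta\approx\frac1W,
\end{equation}
where $\eta$ is the step size. Optimizing $W$ then gives the theorem. Three ingredients are needed.

\paragraph{A regression with average delay $\wtO(d)$.}
We precondition Matrix Geometric Resampling \cite{neu} by the fixed point of a reweighting map. The map is a contraction, as in the computation of Lewis weights \cite{cohenpeng}. Concentration is thus needed only at the population fixed point, and no covering argument is used.

\paragraph{A bounded bonus.}
The usual way to pay for $\kappa$ at the comparator's states is an additive bonus \cite{luo}. Its value function can be as large as $H$, which would force $\eta\approx1/(HW)$. We use the probability $u$ of surviving to the end when each step kills with probability $\kappa$. This is bounded, and it gains $\kappa u$ in each Bellman step. However, a linear estimate of $u$ has noise that does not vanish with $u$, so this gain cannot pay for it.

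We therefore feed the learners $f(u)$, where $f$ is a convex Bernstein polynomial that is almost zero near the origin. Convexity preserves the gain, now $\kappa f(u)$. As in Bernoulli factories \cite{keane}, the Bernstein form gives an essentially unbiased estimate, and the error of this estimate is \emph{proportional to $f(u)$}. Loss estimates are switched on only where $f(u)\ge1$, so the same gain pays for their noise too.

\paragraph{Stability with no loss in $H$.}
With $\eta\approx1/W$, each of the $H$ action distributions may change by nearly a constant factor in $W$ episodes. Multiplying these changes costs a factor $H$, and the martingale argument of \cite{levy} costs $\sqrt H$. We show that the total variance of the changes along a trajectory is only polylogarithmic. For their drift this follows from a law of total variance, in the spirit of \cite{azar}. For their noise it follows because the gains $\kappa f(u)$ telescope.

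\subsection{Additional related work}

\paragraph{Adversarial linear MDPs.}
Before \cite{liu26,kulkarni,levy}, Liu, Wei and Zimmert \cite{liu24} obtained $\sqrt K$ regret under bandit feedback with an inefficient algorithm. These four papers assume an oblivious adversary. The algorithm of \cite{liu26} needs only the total loss of each episode, a setting we do not cover. Killing the process at uncertain pairs goes back to R-max \cite{rmax}, and appears in \cite{sherman,cassel} as restricted values and contracted features.

\paragraph{Stochastic linear MDPs.}
LSVI-UCB \cite{jin} has regret $\wtO(d^{3/2}H^2\sqrt K)$. He et al.\ \cite{he} obtain $\wtO(d\sqrt{H^3K})$ plus an additive polynomial in $d$ and $H$. Their bound is better than ours when $K$ is large and $d<H\log A$. Up to logarithms, ours is better for every $K$ when $d>H\log A$.

\paragraph{Tabular MDPs.}
The minimax rate for adversarial tabular MDPs with bandit feedback was recently determined in \cite{li,zhang}. We do not improve those results.

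\section{Preliminaries}

\paragraph{Episodic MDPs with linear transitions.}
The state space $\cS$ is measurable, and the action set $\cA$ has size $A\ge2$. Each episode starts at $s_1$ and lasts $H$ steps. Given everything that has happened so far, $s_{h+1}$ has law $P_h(\cdot|s_h,a_h)$. Write $P_hV(s,a)=\int V\,\mathrm dP_h(\cdot|s,a)$. As in \cite{jin,sherman}, there are known features $\phi(s,a)\in\R^d$ and unknown vector measures $\psi_h$, $h\in[H]$, with
\[
P_h(\cdot|s,a)=\phi(s,a)\T\psi_h(\cdot),\qquad \|\phi(s,a)\|\le1,\qquad
\Big\|\int V\,\mathrm d\psi_h\Big\|\le\sqrt d\,\|V\|_\infty .
\]

\paragraph{Problem setup.}
Before episode $k$, an adversary who has seen all earlier episodes picks measurable losses $\ell^k_h\colon\cS\times\cA\to[0,1]$. We work under either of two assumptions.

\begin{assumption}[Arbitrary losses, full feedback]\label{a:full}
After episode $k$, the agent can evaluate $\ell_h^k$ at any pair. We put $l^k_h=\ell_h^k(s_h^k,a_h^k)$.
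\end{assumption}

\begin{assumption}[Linear losses, bandit feedback]\label{a:bandit}
We have $\ell_h^k=\phi\T g_{k,h}$ with $\|g_{k,h}\|\le\sqrt d$. At step $h$ the agent sees only $l_h^k\in[0,1]$, whose mean given everything before it is $\ell_h^k(s_h^k,a_h^k)$.
\end{assumption}

The constant function equals $\phi\T\psi_1(\cS)$. Hence the map $\ell\mapsto(1+\ell)/2$ brings the $[-1,1]$-valued losses of \cite{sherman} into this form.

\paragraph{Learning objective.}
For a Markov policy $\pi$, let $\E_\pi$ and $\Pr_\pi$ refer to a fresh trajectory $\tau=(s_h,a_h)_h$ of $\pi$, with all objects computed by the algorithm held fixed. Put $V^{k,\pi}=\E_\pi\sum_h\ell^k_h(s_h,a_h)$. If the agent plays $\pi^1,\dots,\pi^K$, its regret is
\[
\Reg=\sup_\pi\sum_{k=1}^K\big(V^{k,\pi^k}-V^{k,\pi}\big).
\]

\paragraph{Additional notation.}
We write $\pi(\tau)=\prod_h\pi_h(a_h|s_h)$ and $\|x\|_\Lambda^2=x\T\Lambda x$. The function $s\mapsto\sum_a\pi_h(a|s)Q(s,a)$ is denoted $\ip{\pi_h}{Q}$. The $\sigma$-field $\cF_k$ contains everything before the rollout of episode $k$, including $\ell^k$ and $\pi^k$. Powers of two are $1,2,4,\dots$.

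\section{Algorithm and Main Result}

Algorithm~\ref{alg} runs exponential weights at every state, with inputs that arrive after a delay. Time is divided into epochs of $W$ episodes, and epoch $b$ starts at $k_b=(b-1)W+1$. For $b\ge2$, the \emph{anchor} of epoch $b$ is $\bar\pi^b=\pi^{k_{b-1}}$. For $k$ in that epoch, the \emph{hybrid} $\pi^{k,h}$ follows $\bar\pi^b$ at steps $1,\dots,h$ and $\pi^k$ afterwards.

Let $c_0$ be a sufficiently large universal constant, and set
\[
N=\frac{10dHK}{\delta},\quad L=\lceil c_0\log N\rceil,\quad \eps=2^{-L},\quad m=288L,\quad
\gamma=\frac1{c_0L^3},\quad \eta=\frac1{c_0L^2W}.
\]
Here $W$ is the smallest power of two that is at least $L^2\sqrt{dK/\log A}$. Let $M$ be the smallest power of two larger than $m(L+1)$.

\begin{theorem}\label{thm:main}
Let $d,H,K\ge1$ and $\delta\in(0,1/2)$. Under Assumption~\ref{a:full} or Assumption~\ref{a:bandit}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
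\[
\Reg=O\Big(H^2\sqrt{dK\log A}\;\log^4\frac{dHK}{\delta}\Big),
\]
where the hidden constant is universal. The algorithm uses $\mathrm{poly}(d,H,A,K,\log\frac1\delta)$ arithmetic operations and feature or loss evaluations.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption~\ref{a:bandit}, there is a polynomial-time algorithm for which the same bound holds with $\log A$ replaced by $\min\{\log A,\,d\log(3dHK)\}$.
\end{corollary}

\begin{algorithm}[ht]
\caption{PO with a bounded survival bonus}\label{alg}
\begin{algorithmic}
\FOR{epochs $b=1,2,\dots$}
\STATE Define the delays $D^b_h$, kill rates $\kappa^k_h$ and gates $w^k_h$ from the samples of $\bar\pi^b$ (Section~\ref{sec:est}).
\FOR{episodes $i$ in epoch $b$}
\STATE Play the policy
\[
\pi^i_h(a|s)\propto\exp\Big(-\eta\sum_{B\text{ arrived by episode }i}y_{h,B}(s,a)\Big).
\]
\STATE Take from episode $i$ a sample of $\bar\pi^{b+1}=\pi^{k_b}$ (Section~\ref{sec:reg}).
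\STATE If $b\ge2$, also take a sample of $\pi^{k,h}$ for each $k\in[k_b,i]$ and $h\in[H]$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Conventions.}
If $W>K$ or $W<2M$, the theorem follows from $\Reg\le HK$. So assume $2M\le W\le K$. We also assume that $W$ divides $K$, by appending fewer than $W$ fictitious episodes with zero loss.

The symbols $C$ and $\lesssim$ involve universal constants that do not depend on $c_0$. A quantity is \emph{negligible}, written $\negl$, if its absolute value is at most $N^C\eps$. Only finitely many such exponents occur in the paper. A large $c_0$ thus makes every negligible quantity smaller than $1/N$.

\subsection{Sampling and regression}\label{sec:reg}

To \emph{take a sample of $\pi$ from episode $i$}, keep the trajectory $\tau^i$ and its observed losses with probability $\min\{1,\pi(\tau^i)/(2\pi^i(\tau^i))\}$. Otherwise the sample is \emph{null}. The step-$h$ feature of a sample is $\phi(s_h,a_h)$. For a null sample, all features and responses are $0$.

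For $\Lambda\succ0$, an integer $n\le K$ and a distribution $\lambda$ on the unit ball, define
\[
\rho_\Lambda(x)=\max\big\{1,\|x\|^2_{\Lambda^{-1}}/\gamma\big\}^{-(1-1/L)},\qquad
\cT_\lambda(\Lambda)=\eps^2I+n\,\E_{x\sim\lambda}\big[\rho_\Lambda(x)xx\T\big].
\]
Let $\dist(\Lambda,\Lambda')$ be the least $t$ with $e^{-t}\Lambda'\preceq\Lambda\preceq e^t\Lambda'$. Call $\Lambda$ \emph{valid} for $(\lambda,n)$ if $\Lambda\succeq\eps^2I$ and $\dist(\Lambda,\cT_\lambda(\Lambda))\le1/10$. Given $n$ vectors with empirical distribution $\hat\lambda$, the routine \textsc{Design} starts from $I$ and applies $\cT_{\hat\lambda}$ a total of $L^2$ times.

\begin{lemma}\label{lem:design}
A valid matrix always exists. On $n$ independent draws from $\lambda$, \textsc{Design} returns one except with negligible probability. Every valid $\Lambda$ satisfies $\Pr_{x\sim\lambda}(\|x\|^2_{\Lambda^{-1}}>\gamma)\le2d/(\gamma n)$.
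\end{lemma}

The routine \textsc{Regress} takes $\Lambda$, a query $\varphi\in\R^d$, and $L+1$ consecutive batches of $n$ features. The first batch $x_1,\dots,x_n$ comes with responses $Y_1,\dots,Y_n$. For the $t$-th of the remaining batches, put $\hat\Sigma_t=\eps^2I+\sum_x\rho_\Lambda(x)xx\T$. Set $\Sigma_t=\hat\Sigma_t$ if $\frac12\Lambda\preceq\hat\Sigma_t\preceq\frac32\Lambda$, and $\Sigma_t=\Lambda$ otherwise. Compute
\[
r_0=\varphi,\qquad r_t=r_{t-1}-\Sigma_t\Lambda^{-1}r_{t-1},\qquad z=\Lambda^{-1}(r_0+\dots+r_{L-1}).
\]
The output is $\sum_{i\le n}\rho_\Lambda(x_i)\,z\T x_i\,Y_i$, clipped to $[-2,2]$.

\begin{lemma}\label{lem:reg}
Let $\Lambda$ be valid for $(\lambda,n)$ and let $\|\varphi\|^2_{\Lambda^{-1}}\le\gamma$. Let $(\cG_i)$ be a filtration such that the $i$-th input is $\cG_{i+1}$-measurable and $x_i\sim\lambda$ given $\cG_i$. For $i\le n$, suppose that $Y_i\in[0,1]$ and $\E[Y_i|\cG_i,x_i]=x_i\T\theta_i$, where $\theta_i$ is $\cG_i$-measurable, $\|\theta_i\|\le2\sqrt d$ and $\varphi\T\theta_i\in[0,1]$. Then the error
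\[
\text{output}-\frac1n\sum_{i\le n}\varphi\T\theta_i
\]
has negligible mean, and exceeds $1/m$ in absolute value with negligible probability.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reg}.

\subsection{The bonus and the estimates}\label{sec:est}

For $x\in[-2,2]^m$, let $Z_1,\dots,Z_m\in\{-2,2\}$ be independent with means $x_j$, and let $\bar Z$ be their average. Define
\[
\Phi(x)=\E(6\bar Z-1)_+\in[0,11],\qquad f(t)=\Phi(t,\dots,t).
\]
The function $\Phi$ is affine in each coordinate, and dynamic programming computes it in time $O(m^2)$.

\begin{lemma}\label{lem:hinge}
The function $f$ is convex and $6$-Lipschitz, with $f(0)\le\eps$ and $f(t)\ge6t-1$. If $t\in[0,1]$ and $\max_j|x_j-t|\le1/m$, then $\Phi(x)\le3f(t)$.
\end{lemma}

We now specify the inputs of a pair $(s,a)$ at step $h$ in epoch $b$. We omit indices that are clear from context.

\paragraph{Delays and blocks.}
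For each power of two $n\le W/(2M)$, run \textsc{Design} on the step-$h$ features of the first $n$ samples of $\bar\pi^b$ from epoch $b-1$. Let $n^b_h(s,a)$ be the smallest $n$ whose matrix $\Lambda$ satisfies $\|\phi(s,a)\|^2_{\Lambda^{-1}}\le\gamma$. Set it to $\infty$ if there is none or if $b=1$. The \emph{delay} of the pair is $D=Mn^b_h(s,a)$. Every regression for this pair uses this $n$ and $\Lambda$, step-$h$ features, and the query $\phi(s,a)$.

The pair is \emph{active} in episode $k$ if $k+D<k_{b+1}$. Its kill rate $\kappa_h^k(s,a)$ is $D/W$ if it is active, and $1$ otherwise. Its active episodes are partitioned into consecutive \emph{blocks} $B$ of length $n$. The first episode of $B$ is denoted $k_B$.

\paragraph{Survival estimates and gates.}
For an active pair, a \emph{survival estimate for episode $k$} is $1-\kappa_h^k(s,a)$ times the output of \textsc{Regress} with responses $\prod_{t>h}(1-\kappa^k_t(s_t,a_t))$. Compute one such estimate from the first $(L+1)n$ samples of $\bar\pi^b$ in the second half of epoch $b-1$. The \emph{gate} $w_h^k(s,a)$ is $1$ if the pair is active and this estimate is at least $4/5$. Otherwise it is $0$.

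All finite delays are powers of two. So the function $\kappa^k$ depends on $k$ only through the largest power of two below $k_{b+1}-k$, which is constant on every block. Hence $\kappa^k$ and $w^k$ are constant on every block.

\paragraph{Bonus estimates.}
For each active episode $k$, compute $m$ survival estimates $\hat u_1,\dots,\hat u_m$. They use consecutive disjoint groups of $(L+1)n$ samples of $\pi^{k,h}$, starting at episode $k$. Put $\hat f^k=\Phi(\hat u_1,\dots,\hat u_m)$.

\paragraph{Loss estimates.}
For each block $B$, run \textsc{Regress} on episodes $i=k_B,k_B+1,\dots$, using from episode $i$ the sample of $\pi^{i,h}$. The responses, for $i\in B$, are
\[
Y_i=\frac1H\sum_{t=h}^Hl^i_t\prod_{h<t'\le t}w^i_{t'}(s_{t'},a_{t'}).
\]
Under Assumption~\ref{a:full}, omit the term $t=h$ and add $\frac1{nH}\sum_{i\in B}\ell^i_h(s,a)$ to the output instead. Let $\hat q_B$ be the result multiplied by the gate $w$.

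\paragraph{Inputs.}
The input of block $B$ is
\begin{equation}\label{eq:input}
y_B=\sum_{k\in B}\Big[\hat q_B+\hat f^k+\frac\kappa4\big(w+\hat f^k\big)\Big].
\end{equation}
It uses only episodes before $k_B+D$, and it \emph{arrives} at episode $k_B+D$, within the same epoch. Since $|\hat q_B|\le3w$, we have $|y_B|\le17n$. Consequently,
\begin{equation}\label{eq:ratio}
\pi^i_h(a|s)\le2\pi^j_h(a|s)\quad\text{whenever $i,j$ lie within three consecutive epochs.}
\end{equation}

All functions of $(s,a)$ are evaluated on demand from the stored samples. Kill rates need only the design matrices, gates need only kill rates, and inputs need only these two. Evaluating a policy at a state therefore takes polynomial time.

\section{Proof of Main Theorem}

We analyze an idealized run, which makes two kinds of \emph{repairs}.

First, consider a sample of $\pi$ from episode $i$, and let $\mathsf P^\pi$ be the trajectory law of $\pi$. Given $\cF_i$, the kept trajectory has sub-probability law $\min\{\mathsf P^{\pi^i},\frac12\mathsf P^\pi\}$. The missing part $(\frac12\mathsf P^\pi-\mathsf P^{\pi^i})_+$ has mass
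\begin{equation}\label{eq:defect}
p\le\Pr\nolimits_\pi\big(\pi(\tau)>2\pi^i(\tau)\big).
\end{equation}
If the sample is null, then with probability $p/(\frac12+p)$ we replace it by a draw from the normalized missing part, with noiseless losses. This repair has probability $p$. Afterwards, given $\cF_i$, the sample is null with probability exactly $1/2$ and is otherwise a trajectory of $\pi$. In particular, the step-$h$ features of all samples of $\bar\pi^b$ and of $\pi^{k,h}$, for $k$ in epoch $b$, have the same conditional law $\lambda^b_h$.

Second, we replace any output of \textsc{Design} that is not valid for $(\lambda^b_h,n)$ by a valid matrix.

The two runs coincide until the first repair. From now on all statements concern the idealized run. There, Lemma~\ref{lem:reg} applies to every regression, conditionally on the past at its first sample. Indeed, each response has conditional mean $P_hV$ or $\phi\T g_{i,h}/H+P_hV$, for a $[0,1]$-valued function $V$ determined before that episode's rollout.

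For $k$ in epoch $b$, define the survival probability and the gated loss-to-go by
\[
u^k_h=(1-\kappa^k_h)\,P_h\ip{\pi^k_{h+1}}{u^k_{h+1}},\qquad
q^k_h=w^k_h\Big(\frac{\ell^k_h}H+P_h\ip{\pi^k_{h+1}}{q^k_{h+1}}\Big),
\]
with $u^k_{H+1}=1$ and $q^k_{H+1}=0$. Both take values in $[0,1]$. Define $\bar u^k_h$ like $u^k_h$, with $\bar\pi^b$ in place of $\pi^k$. Thus the gate estimate targets $\bar u^k_h$, each $\hat u_j$ targets $u^k_h$, and $\hat q_B$ targets the average of $q^k_h$ over $B$. Finally, let
\[
F^k_h=q^k_h+f(u^k_h)\in[0,12],\qquad U^k_h=\ip{\pi^k_h}{F^k_h},\qquad U^k_{H+1}=f(1).
\]

\begin{lemma}[Bellman inequality]\label{lem:bellman}
For all $k,h$, we have $F^k_h+\kappa^k_hf(u^k_h)\le\ell^k_h/H+P_hU^k_{h+1}+2\eps$ pointwise.
\end{lemma}
\begin{proof}
Convexity gives $f(u_h)\le(1-\kappa_h)P_h\ip{\pi_{h+1}}{f(u_{h+1})}+\kappa_hf(0)$. Multiply by $1+\kappa_h$, use $1-\kappa_h^2\le1$, and add the inequality $q_h\le\ell_h/H+P_h\ip{\pi_{h+1}}{q_{h+1}}$.
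\end{proof}

\begin{lemma}[The good event]\label{lem:good}
With probability at least $1-\delta$, no repair occurs and the following hold. For every $k$ in an epoch $b\ge2$ and every $[0,1]$-valued function $S$ of the trajectory,
\begin{gather}
\E_{\pi^k}S\le2\E_{\bar\pi^b}S+\negl,\tag{$\cE^{\rm stb}$}\label{stb}\\
\Pr\nolimits_{\bar\pi^b}\big(\exists h:\ w^k_h(s_h,a_h)=0\text{ and }\bar u^k_h(s_h,a_h)>6/7\big)\le\negl.\tag{$\cE^{\rm gate}$}\label{gate}
\end{gather}
For every $h$ and every policy $\pi$,
\begin{equation}
\sum_{k=1}^K\E_\pi\Big[U^k_h(s_h)-\big(F^k_h+\kappa^k_hf(u^k_h)\big)(s_h,a_h)\Big]\le\frac{\log A}\eta+CLW\log(AN).\tag{$\cE^{\rm omd}$}\label{omd}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:def}. Its central step is the stability bound of Lemma~\ref{lem:stable}.

\begin{lemma}[Regret decomposition]\label{lem:dec}
Let $\mathrm{OMD}_h(\pi)$ be the left side of \eqref{omd}, and put
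\[
\mathrm{Bias}_k=\Pr\nolimits_{\pi^k}\big(\exists h:w^k_h(s_h,a_h)=0\big)+6\,\E_{\pi^k}\Big[1-\prod_h\big(1-\kappa^k_h(s_h,a_h)\big)\Big].
\]
Then $\Reg/H\le\sum_k\mathrm{Bias}_k+\sup_\pi\sum_h\mathrm{OMD}_h(\pi)+2HK\eps$.
\end{lemma}
\begin{proof}
Fix $k$ and $\pi$. Telescoping and Lemma~\ref{lem:bellman} give
\[
U_1(s_1)-f(1)=\sum_h\E_\pi[U_h-P_hU_{h+1}]
\le\frac{V^{k,\pi}}H+\sum_h\E_\pi\big[U_h-F_h-\kappa_hf(u_h)\big]+2H\eps .
\]
On a trajectory whose gates all equal $1$, the gated loss is the full loss. Also $f(u_1)\ge f(1)-6(1-u_1)$. Hence $U_1(s_1)-f(1)\ge V^{k,\pi^k}/H-\mathrm{Bias}_k$. Combine the two bounds and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the good event, so that the real and idealized runs agree.

\paragraph{Bias term.}
The first epoch contributes at most $7W$. For $k$ in epoch $b\ge2$, let
\[
p_k=\E_{\bar\pi^b}\Big[1-\prod_h(1-\kappa_h^k)\Big]\le\sum_h\E_{\bar\pi^b}\kappa^k_h .
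\]
Condition on the trajectory up to the first step with $\bar u^k_h(s_h,a_h)\le6/7$. The bracket then has conditional mean at least $1/7$, so such a step occurs with probability at most $7p_k$. By \eqref{stb} and \eqref{gate}, $\mathrm{Bias}_k\le26p_k+\negl$.

For each pair, the sum of $\kappa_h^k$ over the epoch is at most $2\min\{D,W\}$. Half of $\lambda_h^b$ is the feature law of $\bar\pi^b$, so Lemma~\ref{lem:design} gives $\Pr_{\bar\pi^b}(n^b_h>n)\le4d/(\gamma n)$. Summing over the at most $L$ powers of two $n\le W/(2M)$,
\[
\E_{\bar\pi^b}\min\{D^b_h,W\}\le M\Big(1+\sum_nn\Pr\nolimits_{\bar\pi^b}(n^b_h>n)\Big)\le M\Big(1+\frac{4dL}\gamma\Big)=O(dL^6).
\]
Therefore $\sum_k\mathrm{Bias}_k=O(W+dHL^6K/W)$.

\paragraph{OMD term.}
By \eqref{omd} and the choice of $\eta$, we have $\sup_\pi\sum_h\mathrm{OMD}_h(\pi)=O(HL^2W\log A)$.

\paragraph{Concluding the proof.}
Lemma~\ref{lem:dec} and the choice of $W$ give
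\[
\Reg=O\Big(\frac{dH^2L^6K}W+H^2L^2W\log A\Big)=O\big(H^2L^4\sqrt{dK\log A}\big).
\]
The running time was bounded at the end of Section~\ref{sec:est}.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app:def}

\paragraph{Additional notation.}
Let $\sigma^k=w^k+f(u^k)$ and $G^k=F^k+\kappa^k\sigma^k/4$. Then $0\le F^k\le\sigma^k\le12$ and $G^k\le2\sigma^k$. At an inactive pair, $\sigma^k=f(0)\le\eps$. The noise of a block is
\[
\xi_B=y_B-\sum_{k\in B}G^k=\Big(n\hat q_B-\sum_{k\in B}q^k\Big)+\Big(1+\frac\kappa4\Big)\sum_{k\in B}\big(\hat f^k-f(u^k)\big).
\]

\subsection{Proof of Lemma~\ref{lem:hinge}}
With $p=(2+t)/4$, we have $f(t)=\sum_j\binom mjp^j(1-p)^{m-j}c_j$, where $c_j=(24j/m-13)_+$. The derivative $f'$ is $m/4$ times an average of first differences of $(c_j)$, so it lies in $[0,6]$. The second derivative is a nonnegative combination of second differences, so it is nonnegative.

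Jensen's inequality gives $f(t)\ge6t-1$. Hoeffding's inequality gives $f(0)\le11e^{-m/288}\le\eps$. For the last claim, $(2\pm x_j)/(2\pm t)\le1+1/m$. Each outcome of $(Z_1,\dots,Z_m)$ is thus at most $e$ times more likely under $x$ than under $(t,\dots,t)$.\qed

\subsection{Accuracy of the estimates}

For $b\ge2$, call $(s,a)$ \emph{exceptional} at step $h$ in epoch $b$ if one of the following fails:
\begin{enumerate}
\item[(i)] In each active episode $k$, the gate estimate is within $1/m$ of $\bar u^k$.
\item[(ii)] In each active episode $k$, $\hat f^k\le3f(u^k)$.
\item[(iii)] For every union $J$ of an initial sequence of the epoch's blocks,
\[
\Big(\sum_{B\subseteq J}\xi_B\Big)^2\le C_1L\Big(D\sum_{k\in J}\sigma^k+\frac1H\Big).
\]
\end{enumerate}
Here $C_1$ is a suitable universal constant. Let $\chi^b_h(s,a)$ indicate that the pair is exceptional, with $\chi^1_h=0$. Define
\[
\zeta_h(s)=\sum_{b\ge2}\sum_a\bar\pi^b_h(a|s)\,\chi^b_h(s,a).
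\]

\begin{lemma}\label{lem:exc}
Fix $h,s,a$. For each block $B$, the mean $\E[\xi_B|\cF_{k_B}]$ is negligible. For each $b\ge2$, so is $\E[\chi^b_h(s,a)|\cF_{k_{b-1}}]$.
\end{lemma}
\begin{proof}
Given $\cF_k$, the samples of $\pi^{k,h}$ have i.i.d.\ state-action trajectories, since each has the same law given the past. Hence $\hat u_1,\dots,\hat u_m$ are independent, and
\[
\E[\hat f^k|\cF_k]=\Phi\big(\E[\hat u_1|\cF_k],\dots,\E[\hat u_m|\cF_k]\big)=f(u^k)+\negl .
\]
Here we used Lemma~\ref{lem:reg} and the fact that $\Phi$ is bounded and affine in each coordinate. Lemma~\ref{lem:reg} also shows that $n\hat q_B-\sum_{k\in B}q^k$ has negligible mean given $\cF_{k_B}$. This proves the first claim.

The kill rates of epoch $b$ are determined by the middle of epoch $b-1$. So (i) fails with negligible probability by Lemma~\ref{lem:reg}. The same holds for (ii), by Lemmas~\ref{lem:reg} and~\ref{lem:hinge}.

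For (iii), condition on $\cF_{k_b}$, fix $J$, and apply Lemma~\ref{lem:hoeff} to the two parts of $\xi_B$. The loss part is indexed by blocks, has lag $M$, and is at most $4nw$ in absolute value. Its variance proxy is $M\sum_B(4nw)^2=16D\sum_{k\in J}w^k$. The bonus part is indexed by episodes and has lag $D$. Given $\cF_k$, we have $|\hat f^k-f(u^k)|\le2f(u^k)$ except with negligible probability. Its variance proxy is at most $44D\sum_{k\in J}f(u^k)$. A union bound over $J$ finishes the proof.
\end{proof}

Let $\nu_h$ be the deterministic measures of Lemma~\ref{lem:dom}. The anchor $\bar\pi^b$ is $\cF_{k_{b-1}}$-measurable, so $\E\zeta_h(s)$ is negligible for every $s$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/N$,
\begin{equation}
\sum_h\int\zeta_h\,\mathrm d\nu_h\le\eps_1,\tag{$\cE^{\rm exc}$}\label{exc}
\end{equation}
where $\eps_1$ is a fixed negligible number.

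\subsection{Stability of the trajectory law}

Define
\[
\Gamma^k_h(s)=\Var_{a\sim\pi^k_h(\cdot|s)}F^k_h(s,a)+\ip{\pi^k_h}{\kappa^k_hf(u^k_h)}(s)\in[0,47].
\]

\begin{lemma}[Total variance]\label{lem:ltv}
From any state at any step $h$, we have $\Pr_{\pi^k}\big(\sum_{t\ge h}\Gamma^k_t(s_t)>500L\big)\le\eps$.
\end{lemma}
\begin{proof}
Drop the index $k$. Lemma~\ref{lem:bellman} gives $\kappa_tf(u_t)\le P_tU_{t+1}-F_t+2/H$. By telescoping, the second terms of $\Gamma_t$ have expected sum at most $14$.

The same inequality gives $F_t-P_tU_{t+1}\le2/H$. Hence $F_t^2\le(P_tU_{t+1})^2+48/H\le P_t(U_{t+1}^2)+48/H$, and so
\[
\Var_aF_t(s_t,a)\le\E[U_{t+1}(s_{t+1})^2\mid s_t]-U_t(s_t)^2+48/H .
\]
These terms have expected sum at most $192$. By Markov's inequality, from any state the remaining sum of $\Gamma_t$ exceeds $412$ with probability at most $1/2$.

When the running sum first exceeds $500j$, it is at most $500j+47$. By the Markov property, it then goes on to exceed $500(j+1)$ with probability at most $1/2$. Iterate $L$ times.
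\end{proof}

For $i$ in epoch $b$, let $I_i=[k_{b-1},i]$, with $k_0=1$. A \emph{splice} of $I_i$ is a policy whose rule at each step $h$ is $\pi^j_h$ for some $j\in I_i$, where $j$ may depend on $h$. In the next lemma a trajectory may start at $s_1$, or at any given pair at any step. In the latter case, sums and products run over the later steps only.

\begin{lemma}[Stability]\label{lem:stable}
Let $\Delta=(3+10W)\eps+2d\eps_1$. On \eqref{exc}, the following hold for every episode $i$.
\begin{enumerate}
\item[(a)] For all splices $\pi,\pi'$ of $I_i$ and every start, $\Pr_\pi(\pi(\tau)>2\pi'(\tau))\le\Delta$.
\item[(b)] At every pair that is not exceptional in the epoch of $i$, we have $w^i\le f(u^i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
First, (a) implies (b). If $w^i=1$, then $\bar u^i\ge3/4$ by (i). Apply (a) from this pair, with $\pi=\bar\pi^b$ and $\pi'=\pi^i$. It gives $\bar u^i\le2u^i+\Delta$. Thus $u^i\ge1/3$ and $f(u^i)\ge1$.

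By induction, it remains to prove (a) for $i$ assuming (b) for all $k<i$.

\paragraph{Step 1: movement at one state.}
Fix $h,s$, an epoch $e\in\{b-1,b\}$ with $e\ge1$, and $j\in[k_e,k_{e+1}]$ with $j\le i$. Let $S^j(a)$ be the sum of the inputs of epoch $e$ that have arrived by episode $j$. They cover an initial union of blocks $J\subseteq[k_e,j)$. Let $J'=[k_e,j)\setminus J$. Then $|J'|\le\min\{D,W\}\le W\kappa^k$ for every $k$ in the epoch, and
\[
S^j-\sum_{k_e\le k<j}F^k=\sum_{B\subseteq J}\xi_B+\frac14\sum_{k\in J}\kappa^k\sigma^k-\sum_{k\in J'}F^k .
\]
Suppose $a$ is not exceptional. Bound the first sum by (iii), and the other two by Cauchy--Schwarz. The induction hypothesis gives $\sigma^k\le2f(u^k)$, so
\[
\Big(S^j-\sum_{k_e\le k<j}F^k\Big)^2\lesssim L\Big(W\sum_{k_e\le k<j}\kappa^kf(u^k)+\frac1H\Big).
\]
For exceptional $a$, the left side is $\lesssim W^2$.

Now take $j,j'\in I_i$ and write $\pi^{j'}_h(a|s)\propto\pi^j_h(a|s)e^{-z(a)}$. Here $z/\eta$ is a signed sum of at most three sums of the form above. We have $\Var(\sum_kF^k)\le W\sum_k\Var F^k$ for sums within an epoch. Also $\Var_p\le2\Var_{p'}$ whenever $p\le2p'$. Using \eqref{eq:ratio} to change the action distribution in each term, we obtain
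\[
\Var_{\pi^j_h(\cdot|s)}(z)\le v_h(s):=C_2\eta^2W^2L\Big(\frac1W\sum_{k\in I_i}\Gamma^k_h(s)+\frac1H+\zeta_h(s)\Big)
\]
for a universal constant $C_2$.

Center $z$ under $\pi^j_h(\cdot|s)$. Then $|z|\le68\eta W\le1/L$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:renyi}
\E_{a\sim\pi^j_h(\cdot|s)}\Big(\frac{\pi^j_h(a|s)}{\pi^{j'}_h(a|s)}\Big)^L=\E[e^{Lz}]\,\big(\E[e^{-z}]\big)^L\le e^{2L^2v_h(s)}.
\end{equation}

\paragraph{Step 2: the stopped likelihood ratio.}
Let $T$ be the first step at which $\sum_{h\le T}v_h(s_h)>1/(2L^2)$, with $T=H+1$ if there is none. For splices $\pi,\pi'$, let
\[
r_{\pi,\pi'}=\prod_{h<T}\frac{\pi_h(a_h|s_h)}{\pi'_h(a_h|s_h)} .
\]
The event $\{h<T\}$ is determined before $a_h$ is drawn. So \eqref{eq:renyi} and the tower rule give $\E_\pi[r_{\pi,\pi'}^L\exp(-2L^2\sum_{h<T}v_h(s_h))]\le1$. Hence $\E_\pi r^L_{\pi,\pi'}\le3$, and
\begin{equation}\label{eq:stopped}
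\Pr\nolimits_\pi(r_{\pi,\pi'}>2)\le3\eps .
\end{equation}

\paragraph{Step 3: stopping is unlikely.}
For $k\in I_i$, let $E_k$ be the event that $T\le H$ and $\sum_{h\le T}\Gamma^k_h(s_h)>500L$. If $T\le H$, then either some $E_k$ occurs or $\sum_h\zeta_h(s_h)>1$. Otherwise, for large $c_0$, we would have
\[
\sum_{h\le T}v_h(s_h)\le C_2\eta^2W^2L(1000L+2)\le\frac1{2L^2}.
\]
The event $E_k$ is determined by the trajectory up to $s_T$. The likelihood ratio of this prefix between $\pi$ and $\pi^k$ is $r_{\pi,\pi^k}$. By \eqref{eq:stopped} and Lemma~\ref{lem:ltv},
\[
\Pr\nolimits_\pi(E_k)\le2\Pr\nolimits_{\pi^k}(E_k)+3\eps\le5\eps .
\]
By Lemma~\ref{lem:dom} and \eqref{exc}, $\Pr_\pi(\sum_h\zeta_h(s_h)>1)\le2d\eps_1$. Since $|I_i|\le2W$, we get $\Pr_\pi(T\le H)\le10W\eps+2d\eps_1$. Together with \eqref{eq:stopped}, this proves (a).
\end{proof}

\subsection{Regret at a single state}

\begin{lemma}\label{lem:local}
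For all $h,s,a^\star$ there is a random variable $R_h(s,a^\star)$ with $\E\exp\big(R_h(s,a^\star)/(12000LW)\big)\le2$ such that, on \eqref{exc},
\[
\sum_k\Big[U^k_h(s)-\big(F^k_h+\kappa^k_hf(u^k_h)\big)(s,a^\star)\Big]\le\frac{\log A}\eta+R_h(s,a^\star)+2W\zeta_h(s)+\negl .
\]
\end{lemma}
\begin{proof}
Drop $h$ and $s$. Sums over $(a,B)$ range over actions and their blocks. Put $\omega_B=|y_B|+\sum_{k\in B}G^k$, so that $|\xi_B|\le\omega_B\le41n$. At a pair that is not exceptional, (ii) and \eqref{eq:input} give $\omega_B\le6\sum_{k\in B}\sigma^k$.

\paragraph{Step 1: delays.}
Let $y^k(a)=y_B(a)/n$ if $k$ lies in a block $B$ of $a$, and $y^k(a)=0$ otherwise. Let $\tilde\pi^k\propto\exp(-\eta\sum_{j\le k}y^j)$. Then $\tilde\pi^k\propto\pi^ke^{-\eta o^k}$, where $o^k(a)$ is the sum of those $y^j(a)$, $j\le k$, that have not yet arrived. These $j$ lie in $(k-D,k]$ and in the epoch of $k$.

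Since $|\eta o^k|\le1$, we have $\|\pi^k-\tilde\pi^k\|_1\le4\eta\ip{\pi^k}{|o^k|}$. Each $y^j(a)$ is outstanding in at most $D$ episodes, and $|y^k|\le17$. Lemma~\ref{lem:btl} and \eqref{eq:ratio} thus give
\[
\sum_k\big[\ip{\pi^k}{y^k}-y^k(a^\star)\big]\le\frac{\log A}\eta+C\eta\sum_{a,B}\pi^{k_B}(a)\,D\,\omega_B(a).
\]

Next, consider a block $B$ of length $n$ and an episode $k\in B$. By dyadic alignment, an action with blocks of length at least $n$ has no arrival in $(k_B,k]$. Any other action receives at most $17n$ in total absolute value there. Hence $|\pi^k(a)-\pi^{k_B}(a)|\lesssim\eta n\,\pi^{k_B}(a)$. Inactive pairs have $0\le G^k\le2\eps$. Using $n\le D=W\kappa$, we conclude that
\begin{align}
\sum_k\big[\ip{\pi^k}{G^k}-G^k(a^\star)\big]\le{}&\frac{\log A}\eta-\sum_{a,B}\pi^{k_B}(a)\xi_B(a)+\sum_B\xi_B(a^\star)\notag\\
&+C\eta W\sum_{a,B}\pi^{k_B}(a)\,\kappa\,\omega_B(a)+\negl .\label{eq:ew}
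\end{align}

\paragraph{Step 2: noise.}
Fix a block length $n$. This also fixes $D=Mn$ and $\kappa=D/W$. For each aligned interval $B$ of length $n$, let $X_B$ be its contribution to one chosen noise sum in \eqref{eq:ew}. Thus $X_B=\pm\sum_ap_B(a)\xi_B(a)$, where $p_B$ is $\pi^{k_B}$ or the point mass at $a^\star$, restricted to the actions that have $B$ as a block.

The variable $X_B$ is $\cF_{k_B+D}$-measurable. By Lemma~\ref{lem:exc}, its mean given $\cF_{k_B}$ is negligible. Let $\alpha=1/(4000W)$, so that $|M\alpha X_B|\le1/2$. We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Lemma~\ref{lem:lag} with lag $M$ then gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\alpha\sum_B\big(X_B-M\alpha X_B^2\big)\Big)\le2 .
\end{equation}
By Jensen's inequality, $M\alpha X_B^2\le\frac{41}{4000}\sum_ap_B(a)\,\kappa\,\omega_B(a)$.

Let $R'$ be the total of $\sum_B(X_B-M\alpha X_B^2)$ over both noise sums and the at most $L$ values of $n$. For large $c_0$, we have $\frac{41}{4000}+C\eta W\le\frac1{48}$. The right side of \eqref{eq:ew} is then at most
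\[
\frac{\log A}\eta+R'+\frac1{48}\Big(\sum_{a,B}\pi^{k_B}(a)\,\kappa\,\omega_B(a)+\sum_B\kappa\,\omega_B(a^\star)\Big)+\negl .
\]

\paragraph{Step 3: cancellation.}
By the two bounds on $\omega_B$ and by \eqref{eq:ratio}, the third term is at most
\[
\frac14\sum_k\ip{\pi^k}{\kappa^k\sigma^k}+\frac14\sum_k(\kappa^k\sigma^k)(a^\star)+2W\zeta_h(s)+W\sum_b\chi^b(a^\star).
\]
Substitute $G^k=F^k+\kappa^k\sigma^k/4$ on the left of \eqref{eq:ew}. The first sum cancels, and the comparator's term becomes $\frac12\sum_k(\kappa^k\sigma^k)(a^\star)$. On \eqref{exc}, Lemma~\ref{lem:stable}(b) gives $\sigma^k/2\le f(u^k)+\chi^b$ for $k$ in epoch $b$. The stated inequality follows with $R_h(s,a^\star)=R'+2W\sum_b\chi^b(a^\star)$.

Finally, Lemma~\ref{lem:exc} and Lemma~\ref{lem:lag}, with a lag of two epochs, give $\E\exp(\frac12\sum_b\chi^b(a^\star))\le2$. Together with \eqref{eq:mgf}, this shows that $R_h(s,a^\star)$ is a sum of at most $3L$ terms $X$, each with $\E e^{\alpha X}\le2$. Convexity of the exponential gives the moment bound.
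\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}

The event \eqref{exc} fails with probability at most $1/N$. On it, \eqref{stb} follows from Lemma~\ref{lem:stable}(a). A pair with $w^k=0$ and $\bar u^k>6/7$ is active and violates (i). So \eqref{gate} follows from \eqref{exc} and Lemma~\ref{lem:dom}.

Let $c=12000LW$. By Lemma~\ref{lem:local} and Markov's inequality, with probability at least $1-1/N$,
\[
\sum_{h,a}\int e^{R_h(s,a)/c}\,\mathrm d\nu_h(s)\le2AHN .
\]
On this event, Jensen's inequality and Lemma~\ref{lem:dom} give, simultaneously for all $\pi$,
\[
\E_\pi R_h(s_h,a_h)\le c\log\E_\pi e^{R_h(s_h,a_h)/c}\le c\log(4dAHN).
\]
Also $\E_\pi\zeta_h(s_h)\le2d\eps_1$ on \eqref{exc}. Integrating Lemma~\ref{lem:local} proves \eqref{omd}.

It remains to rule out repairs. Every policy sampled from episode $i$ is a splice of $I_i$. So on \eqref{exc}, the quantity $p$ in \eqref{eq:defect} is at most $\Delta$. Since $p$ is $\cF_i$-measurable, each sample satisfies
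\[
\Pr(\text{repaired and }\cE^{\rm exc})\le\Pr(\text{repaired and }p\le\Delta)\le\Delta .
\]
There are at most $2HK^2$ samples and $HKL$ calls to \textsc{Design}. By Lemma~\ref{lem:design}, the total failure probability is at most $2/N+\negl\le\delta$.\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\alpha=1/(dH^2K)$ and $A'=(3/\alpha)^d$. If $A\le A'$, use Theorem~\ref{thm:main} directly. Otherwise, at each state greedily choose a maximal set of actions whose features are $\alpha$-separated. It has at most $A'$ elements. Pad it to size $A'$ by repetition, and apply Theorem~\ref{thm:main} to the resulting linear MDP.

Given a policy $\pi$, let $\pi'$ replace each action by the nearest chosen one. The action-value functions of $\pi$ are linear in $\phi$, with parameters of norm at most $H\sqrt d$. Switching from $\pi$ to $\pi'$ one step at a time, starting with the first, gives $|V^{k,\pi'}-V^{k,\pi}|\le H^2\sqrt d\,\alpha\le1/K$.\qed

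\section{Proofs of Lemmas~\ref{lem:design} and~\ref{lem:reg}}\label{app:reg}

For large $c_0$ we have $1/\gamma\le2^L$. Hence, for $\Lambda\succeq\eps^2I$ and $\|x\|\le1$,
\begin{equation}\label{eq:lev}
\rho_\Lambda(x)\|x\|^2_{\Lambda^{-1}}\le\gamma\,(\eps^2\gamma)^{-1/L}\le8\gamma .
\end{equation}
Fix a valid $\Lambda$, and let $\hat\lambda$ be the empirical law of $n$ independent draws from $\lambda$. Apply Lemma~\ref{lem:freedman} to the centered versions of $\rho_\Lambda(x)\Lambda^{-1/2}xx\T\Lambda^{-1/2}$. By \eqref{eq:lev} and validity, they have norm at most $8\gamma$ and total variance at most $9\gamma$. So with probability at least $1-2d\eps$,
\begin{equation}\label{eq:conc}
\big\|\Lambda^{-1/2}\big(\cT_{\hat\lambda}(\Lambda)-\cT_\lambda(\Lambda)\big)\Lambda^{-1/2}\big\|\le C\sqrt{\gamma L}\le\frac1{100L}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
If $\dist(\Lambda,\Lambda')\le t$, then $|\log(\rho_\Lambda/\rho_{\Lambda'})|\le(1-1/L)t$. Thus $\cT_\lambda$ and $\cT_{\hat\lambda}$ are $(1-1/L)$-contractions for $\dist$, which is a complete metric on positive definite matrices. The fixed point $\Lambda^\star$ of $\cT_\lambda$ is valid. It lies between $\eps^2I$ and $(n+1)I$, so $\dist(I,\Lambda^\star)\le2L$.

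Apply \eqref{eq:conc} at $\Lambda^\star$ to get $\dist(\cT_{\hat\lambda}(\Lambda^\star),\Lambda^\star)\le1/(50L)$. The distance $d_t$ from the $t$-th iterate to $\Lambda^\star$ then obeys $d_{t+1}\le(1-1/L)d_t+1/(50L)$. The output $\Lambda$ therefore satisfies
\[
\dist(\Lambda,\cT_\lambda(\Lambda))\le2\dist(\Lambda,\Lambda^\star)\le2\big(2Le^{-L}+1/50\big)\le1/10 .
\]

For the last claim, $\rho_\Lambda(x)\|x\|^2_{\Lambda^{-1}}\ge\gamma$ whenever $\|x\|^2_{\Lambda^{-1}}>\gamma$. Hence $\gamma n\Pr(\|x\|^2_{\Lambda^{-1}}>\gamma)\le\operatorname{tr}(\Lambda^{-1}\cT_\lambda(\Lambda))\le2d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Write $\rho=\rho_\Lambda$, $\Sigma=\cT_\lambda(\Lambda)$ and $\bar\theta=\frac1n\sum_i\theta_i$. The last $L$ batches consist of i.i.d.\ draws from $\lambda$, independent of $\cG_{n+1}$. By \eqref{eq:conc}, $\Sigma_t=\hat\Sigma_t$ for all $t$, except with negligible probability.

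In all cases $\|r_t\|_{\Lambda^{-1}}\le2^{-t}\sqrt\gamma$, and so $\|z\|_\Lambda\le2\sqrt\gamma$. We also have $x\T\bar\theta\in[0,1]$ for $\lambda$-almost every $x$, so $\|\bar\theta\|^2_\Lambda\lesssim n+d$. Since $\varphi=r_L+\sum_{t=1}^L\Sigma_t\Lambda^{-1}r_{t-1}$, the error before clipping equals
\[
\underbrace{z\T\Big(\sum_{i\le n}\rho(x_i)x_iY_i-(\Sigma-\eps^2I)\bar\theta\Big)}_{e_1}
+\underbrace{\sum_{t=1}^L\bar\theta\T(\Sigma-\Sigma_t)\Lambda^{-1}r_{t-1}}_{e_2}
-\eps^2z\T\bar\theta-r_L\T\bar\theta .
\]
The last two terms are negligible, because $\|z\|\le2/\eps$ and $\|r_L\|_{\Lambda^{-1}}\le\eps$.

Condition on the last $L$ batches, which fixes $z$. By independence, $e_1$ is a sum of $n$ martingale differences. By \eqref{eq:lev} and $\rho\le1$, each is $\lesssim\gamma$ in absolute value. Their total conditional variance is at most $\|z\|^2_\Sigma\lesssim\gamma$.

Let $e_2'$ be $e_2$ with the factor $\Sigma-\Sigma_t$ replaced by $\Sigma-\hat\Sigma_t$. Condition on $\cG_{n+1}$, which fixes $\bar\theta$. Then $e_2'$ is a sum of $nL$ martingale differences, the centered versions of $-\rho(x)(x\T\bar\theta)(x\T\Lambda^{-1}r_{t-1})$. Each is $\lesssim\gamma$ in absolute value. Their total conditional variance is at most $\sum_t\|\Lambda^{-1}r_{t-1}\|^2_\Sigma\lesssim\gamma$.

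By Lemma~\ref{lem:freedman}, outside an event of negligible probability we have $e_2=e_2'$ and
\[
|e_1|+|e_2'|\le C\sqrt{\gamma L}\le\frac1{2m}.
\]
In that case the error is at most $1/m$ and the clipping has no effect. Both $e_1$ and $e_2'$ have mean zero and are $\lesssim nL$ in absolute value, while the clipped error is at most $3$. Hence the mean error is negligible.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Matrix Freedman inequality; \cite{tropp}, Theorem 1.2]\label{lem:freedman}
Let $X_i$ be symmetric $p\times p$ martingale differences, where $p\ge1$. Suppose that, almost surely, $\|X_i\|\le R$ and the sum of the conditional means of $X_i^2$ has norm at most $v$. Then
\[
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
\]
\end{lemma}

The next lemma uses the barycentric spanners of \cite{ak}.

\begin{lemma}\label{lem:dom}
There are probability measures $\nu_h$ such that the law of $s_h$ is at most $2d\,\nu_h$ under every policy. This holds from $s_1$, and from any pair at an earlier step.
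\end{lemma}
\begin{proof}
Let $\nu_1$ be the point mass at $s_1$. Let $p\le d$ be the dimension of the span of the features. Choose pairs $z_1,\dots,z_p$ whose features have absolute determinant, within this span, at least half the supremum. By Cramer's rule, every feature is a combination of theirs with coefficients in $[-2,2]$. Thus $P_{h-1}(\cdot|s,a)\le2\sum_jP_{h-1}(\cdot|z_j)$. Take $\nu_h$ to be the average of these $p$ measures.
\end{proof}

\begin{lemma}\label{lem:lag}
Let $X_t$ be $\cG_{t+D}$-measurable with $\E[e^{X_t}|\cG_t]\le e^\beta$ for $t\in[T]$, where $\beta\ge0$. Then $\E\exp(\frac1D\sum_tX_t)\le e^{T\beta}$. We call $D$ the lag.
\end{lemma}
\begin{proof}
Let $S_j$ be the sum of $X_t$ over $t\equiv j\pmod D$. The tower rule gives $\E e^{S_j}\le e^{T\beta}$. By convexity, $\exp(\frac1D\sum_jS_j)\le\frac1D\sum_je^{S_j}$.
\end{proof}

\begin{lemma}\label{lem:hoeff}
For $t\in[T]$, let $X_t$ be $\cG_{t+D}$-measurable and let $\beta_t\ge0$ be $\cG_t$-measurable. Suppose that $T,D,|X_t|,\beta_t\le N^2$, and that $\E[X_t|\cG_t]$ and $\Pr(|X_t|>\beta_t\mid\cG_t)$ are negligible. Then, except with negligible probability,
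\[
\Big(\sum_tX_t\Big)^2\le16LV,\qquad\text{where }V=D\sum_t\beta_t^2+\frac1H .
\]
\end{lemma}
\begin{proof}
Let $\tilde X_t$ be $X_t$ clipped to $[-\beta_t,\beta_t]$ and then centered given $\cG_t$. The mean of $\sum_t|X_t-\tilde X_t|$ is negligible, so this sum is at most $1/\sqrt H$ except with negligible probability. Hoeffding's lemma and Lemma~\ref{lem:lag} give $\E\exp(\alpha\sum_t\tilde X_t-\alpha^2V/2)\le1$ for each fixed $\alpha$.

Since $1/N\le V\le2N^8$, the integer $j$ with $2^j\in[\sqrt V,2\sqrt V)$ has $O(\log N)$ possible values. Apply Markov's inequality at level $e^L$, with $\alpha=\pm\sqrt L\,2^{-j}$, for each of them. For the realized $j$, this gives $|\sum_t\tilde X_t|\le L/|\alpha|+|\alpha|V/2\le3\sqrt{LV}$.
\end{proof}

\begin{lemma}[Be the leader]\label{lem:btl}
Let $y^1,\dots,y^K\in\R^A$ and $\tilde\pi^k\propto\exp(-\eta\sum_{j\le k}y^j)$. Then $\sum_k[\ip{\tilde\pi^k}{y^k}-y^k(a^\star)]\le\log A/\eta$ for every $a^\star$.
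\end{lemma}
\begin{proof}
Let $Z_k=\sum_a\exp(-\eta\sum_{j\le k}y^j(a))$. Then $Z_{k-1}/Z_k=\ip{\tilde\pi^k}{e^{\eta y^k}}\ge e^{\eta\ip{\tilde\pi^k}{y^k}}$. Multiply over $k$, and use $Z_0=A$ and $Z_K\ge\exp(-\eta\sum_ky^k(a^\star))$.
\end{proof}

\end{document}
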